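# How Much Can Co-Training Hurt? Tight Bounds for Disagreement-Based Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the original co-training algorithm, both classifiers are retrained on a common pool of pseudo-labels. In the disagreement-based process of Wang and Zhou, each classifier receives only its partner's pseudo-labels, a change meant to reduce over-fitting. We show that in the worst case the change has the opposite effect. We study empirical risk minimizers over VC classes containing the target, with no assumption on views. With pooling, the error rate stays within a constant factor of the supervised rate forever. Without pooling, the factor is $\Theta(\log t/\log\log t)$ after $t$ rounds. For large batches we determine the whole transition between these two rules. With more classifiers teaching one another, the factor remains $\Theta(\log t/\log\log t)$ if the teaching weights satisfy detailed balance, and it is polynomial in $t$ otherwise.

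**Keywords:** semi-supervised learning, co-training, disagreement-based learning, fictitious play, model collapse

## 1. Introduction

Disagreement-based algorithms train several classifiers on a few labeled examples and then let them label unlabeled instances for one another. The first such algorithm was co-training, due to Blum and Mitchell [1]. Its theory has mainly sought conditions under which the exchange helps. These include conditional independence of two views [1, 2], expansion [3], and large disagreement between the classifiers [4]. Such conditions are hard to check, and in experiments the classifiers sometimes deteriorate when the process runs for long [5].

The process analyzed by Wang and Zhou [4] departs from co-training in one detail, which they record in a footnote. Blum and Mitchell retrain each classifier on the examples labeled by both classifiers. Wang and Zhou withhold from each classifier the examples it labeled itself, on the grounds that this lowers the risk of over-fitting. Recent cross-labeling methods are motivated in the same way [6]. To our knowledge, no analysis has compared the two rules.

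A single empirical risk minimizer gives a useful baseline. Suppose its class contains the target and it keeps all its data. When it is retrained on its own labels, it always remains consistent with the labeled sample, so it never loses its PAC guarantee. With two different classes this argument fails. Each classifier receives labels that it may be unable to fit, and these soon outnumber the true labels. We ask how much of the guarantee survives, and how the answer depends on who learns from whom.

### 1.1. Focus and Main Results

Suppose there are $l$ labeled examples and the classes have VC dimension at most $V$. Let $\varepsilon=V\ln(el/V)/l$, which is the worst-case order of the error rate of supervised empirical risk minimization. In each round, each classifier labels $u$ random instances. In this summary we take $u\ge l$ and $t$ large, and we cap all rates at a constant.

1. **Pooling is safe forever.** With the rule of Blum and Mitchell, the error rates are $O(\varepsilon)$ in all rounds simultaneously (Theorem 1).
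2. **Withholding is unsafe, at an exact rate.** With the rule of Wang and Zhou, the worst-case error rate in round $t$ is $\Theta(\varepsilon\log t/\log\log t)$. The upper and lower bounds match in $V$, $l$, $u$ and $t$ (Theorems 1 and 2).
3. **Detailed balance is necessary and sufficient for slow degradation.** Let several classifiers learn from one another with fixed weights. The rate in item 2 holds if the weights satisfy detailed balance. Otherwise the worst-case error rate is $\varepsilon\,t^{\Theta(1)}$ (Theorem 3).
4. **No discount on a classifier's own labels is safe.** If they receive weight $\rho\in[0,1]$, then for large batches the worst-case error rate has order $\varepsilon\,(1+x/\ln(2+x))$, where $x=(1-\rho)\ln t$ (Theorem 4).

### 1.2. Organization

Section 2 defines the process and proves the upper bounds. Section 3 gives lower bounds for classifiers that learn only from others. Section 4 treats discounted self-labels. Section 5 compares the results with earlier work, and Section 6 concludes.

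## 2. General Analysis on the Growth of Error Rates

Instances are drawn independently from a distribution $\mathcal D$, and $c$ is the binary target concept. Write $d(f,g)=P_{x\sim\mathcal D}(f(x)\ne g(x))$ and $\mathrm{err}(h)=d(h,c)$. There are $m\ge2$ learners. Their hypothesis spaces $\mathcal H_1,\dots,\mathcal H_m$ contain $c$ and have VC dimension at most $V$, where $1\le V\le l$. The spaces may come from different views or from a single view. We make the usual measurability assumptions.

**Process with teaching matrix $A$.** *Let $L$ consist of $l$ random instances labeled by $c$. In round $t=0,1,2,\dots$, learner $i$ outputs a hypothesis $h_i^t\in\mathcal H_i$ that minimizes*
$$
\#\{\text{mistakes on }L\}+\sum_{j}A_{ij}\sum_{s<t}\#\{\text{mistakes on }S_j^s\}. \tag{1}
$$
*Then each $h_j^t$ labels $u$ fresh random instances, which form $S_j^t$.*

Random selection is also the model used in the error analysis of [4, Section 2.1]. We consider two families of matrices.

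- For two learners and $\rho\in[0,1]$, let $A_\rho=\begin{pmatrix}\rho&1\\1&\rho\end{pmatrix}$. Then $A_0$ gives Algorithm 1 of [4], and $A_1$ gives the pooling rule of [1].
- A **peer matrix** is an irreducible stochastic matrix with zero diagonal. It is **reciprocal** if it satisfies detailed balance, that is, $\pi_iA_{ij}=\pi_jA_{ji}$ for some probability vector $\pi$. By irreducibility, such a $\pi$ is positive. The matrix $A_0$ is a reciprocal peer matrix.

Let $\mathcal R_A(t)$ be the supremum of $\mathbb E\max_i\mathrm{err}(h_i^t)$ over all distributions, targets, hypothesis spaces and tie-breaking rules, with $V,l,u$ fixed. Put
$$
\varepsilon_\delta=\varepsilon+\frac{\ln(1/\delta)}{l},\qquad
\bar t=t\min\{1,u/l\},\qquad
\psi(x)=1+\frac{x}{\ln(2+x)}.
$$
The constants $C$, and those hidden in $\lesssim$ and $\asymp$, are absolute for the family $A_\rho$. For a peer matrix they depend only on the matrix.

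### 2.1. From Samples to Distributions

We use three standard facts.

**(F1)** Let $Y_1,Y_2,\ldots\in[-1,1]$ be an adapted sequence, and let $\mathbb E_k$ denote expectation given the past before step $k$. Fix $\lambda\in(0,1]$ and $x>0$. With probability at least $1-e^{-x}$, for all $n$,
$$\sum_{k\le n}(\mathbb E_kY_k-Y_k)\le\lambda\sum_{k\le n}\mathbb E_k|Y_k|+x/\lambda .$$
This follows from Ville's inequality and the bound $e^{y}\le1+y+y^2$ for $|y|\le1$.

**(F2)** For $0<\gamma\le1$, a class of VC dimension at most $V$ contains a $\gamma$-cover for the distance $d$ of size at most $e(V+1)(2e/\gamma)^V$ [7].

**(F3)** Let a family of sets have growth function $\Pi$, and draw $n$ independent instances. With probability at least $1-\eta$, every set $E$ of the family contains at most $2nP(E)+C\ln(4\Pi(2n)/\eta)$ of them. This follows from the relative VC inequality [8, Theorem 5.1].

A *profile* is a tuple $\mathbf f=(f_1,\dots,f_m)$ with $f_i\in\mathcal H_i$. Let $a\in[1,2]$ be the common row sum of $A$, and set
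$$W_t=l/a+tu,\qquad w_t=u/W_{t+1},\qquad \alpha_t=\tfrac14(W_0/W_t)^{1/4}.$$
The *history* $\mu_t$ is the distribution on profiles with mass $W_0/W_t$ on $(c,\dots,c)$ and mass $u/W_t$ on each of $\mathbf h^0,\dots,\mathbf h^{t-1}$. Thus $\mu_{t+1}$ mixes $\mu_t$ and $\mathbf h^t$ with weights $1-w_t$ and $w_t$.

We have $w_t\le1/(t+1)$ and $\alpha_{t+1}=\alpha_t(1-w_t)^{1/4}\le\alpha_t(1-w_t/4)$. These bounds and an integral comparison give
$$
\sum_{t\ge s}(w_t\alpha_t+w_t^2)\le4\alpha_s+\frac2{s+1},\qquad
\sum_{s<t}w_s\le1+\ln(1+2\bar t\,). \tag{2}
$$

Let $\hat F_i^t(h)$ be the objective (1) divided by $W_t$, and let
$$F_i^t(h)=\int\sum_jA_{ij}\,d(h,g_j)\,d\mu_t(\mathbf g).$$

**Lemma 1.** *There is a number $\bar\varepsilon=C\varepsilon_\delta$ such that, with probability at least $1-\delta$, for all $t$, all $i$ and all $h\in\mathcal H_i$,*
$$|\hat F_i^t(h)-F_i^t(h)|\le\alpha_t\,(F_i^t(h)+\bar\varepsilon), \tag{3}$$
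$$\hat F_i^t(h_i^t)\le(1+\alpha_t)\int\sum_jA_{ij}\,d(g_i,g_j)\,d\mu_t(\mathbf g)+\alpha_t\bar\varepsilon. \tag{4}$$

**Proof.** Fix $t$. The number of instances drawn so far is $n=l+mtu$. Put $\Lambda=V\ln(en/V)+\ln(1/\delta)$, so that $\Lambda\ge\ln(en/\delta)$. We allow a total failure probability of $\delta/(2n^2)$ for this $t$. These probabilities sum to at most $\delta$.

By (F2), $\mathcal H_i$ has a $(V/n)$-cover whose size has logarithm $O(\Lambda)$. For a fixed $h'$ in the cover, $W_t\hat F_i^t(h')$ is a sum of adapted variables in $[0,1]$. Their conditional means sum to $W_tF_i^t(h')$. Apply (F1) with both signs and $\lambda=\alpha_t$, and take a union bound. For every $h'$ in the cover this gives
$$|\hat F_i^t(h')-F_i^t(h')|\le\alpha_tF_i^t(h')+\frac{C\Lambda}{\alpha_tW_t}. \tag{5}$$

The sets $\{h\ne h'\}$ have growth function at most $(2en/V)^{2V}$ at $2n$. By (F3), any two hypotheses within distance $V/n$ differ on $O(\Lambda)$ of the $n$ instances. Whatever the labels are, their values of $\hat F_i^t$ and of $F_i^t$ therefore differ by $O(\Lambda/W_t)$. So (5) extends to all of $\mathcal H_i$.

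Let $\theta=W_t/W_0$. Then $n\le m\theta l$, so $\Lambda\le l\varepsilon_\delta+V\ln(m\theta)\lesssim l\varepsilon_\delta\theta^{1/2}$. Hence $\Lambda/(\alpha_tW_t)\lesssim\alpha_t\varepsilon_\delta$, which proves (3).

The minimum of (1) is zero in round $0$. From round $s$ to round $s+1$, it increases by at most the weighted number of mistakes of $h_i^s$ on the new examples. This number has conditional mean $u\sum_jA_{ij}d(h_i^s,h_j^s)$. Summing over $s<t$ and applying (F1) as before proves (4). $\square$

For the rest of Section 2 we work on the event of Lemma 1. Since $\alpha_t\le1/4$, inequality (3) implies
$$F_i^t(h_i^t)+\bar\varepsilon\le(1+3\alpha_t)(F_i^t(h)+\bar\varepsilon)\qquad\text{for all }h\in\mathcal H_i. \tag{6}$$

**Proposition 1.** *For every peer matrix, with probability at least $1-\delta$, we have $\mathrm{err}(h_i^t)\lesssim\varepsilon_\delta(1+\bar t\,)$ for all $i$ and $t$.*

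**Proof.** Let $U_t=\bar\varepsilon+\max_j\int\mathrm{err}(g_j)\,d\mu_t$, so that $F_i^t(c)+\bar\varepsilon\le U_t$. The triangle inequality gives $\mathrm{err}(h_i^t)\le F_i^t(h_i^t)+F_i^t(c)$. By (6),
$$\mathrm{err}(h_i^t)+\bar\varepsilon\le(2+3\alpha_t)U_t.$$
Therefore $U_{t+1}\le(1+w_t+3w_t\alpha_t)U_t$. The claim follows from $U_0=\bar\varepsilon$ and (2). $\square$

### 2.2. Upper Bounds on Error Rates under Reciprocal Teaching

In this subsection, $A$ is either $A_\rho$, with $\pi=(\frac12,\frac12)$, or a reciprocal peer matrix, for which we set $\rho=0$. Let $\beta=1-\rho$, and define
$$
K(\mathbf f,\mathbf g)=\bar\varepsilon+\sum_{i,j}\pi_iA_{ij}\,d(f_i,g_j),\qquad
\xi(\mathbf f)=\sum_i\pi_i\,\mathrm{err}(f_i).
$$
Detailed balance makes $K$ symmetric. We extend $K$ and $\xi$ to distributions on profiles by averaging.

**Lemma 2.** *For all profiles $\mathbf f,\mathbf g,\mathbf g'$,*
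$$K(\mathbf f,\mathbf f)\le K(\mathbf f,\mathbf g)+K(\mathbf g,\mathbf g')+K(\mathbf g',\mathbf f), \tag{7}$$
$$|\xi(\mathbf f)-\xi(\mathbf g)|\le K(\mathbf f,\mathbf g)-\tfrac\rho2\big(K(\mathbf f,\mathbf f)+K(\mathbf g,\mathbf g)\big). \tag{8}$$

**Proof.** For (7), sum the inequalities $d(f_i,f_j)\le d(f_i,g_j)+d(g_j,g_i')+d(g_i',f_j)$ with weights $\pi_iA_{ij}$.

For a reciprocal peer matrix, both marginals of $(\pi_iA_{ij})$ equal $\pi$. So (8) follows from $d(f_i,g_j)\ge|\mathrm{err}(f_i)-\mathrm{err}(g_j)|$.

For $A_\rho$, the value $K(\mathbf f,\mathbf f)=\bar\varepsilon+d(f_1,f_2)$ does not depend on $\rho$. Thus (8) is affine in $\rho$, and only the case $\rho=1$ remains. At a random instance, let $p,q\in\{0,1,2\}$ be the numbers of wrong classifiers in $\mathbf f$ and in $\mathbf g$. Then $K(\mathbf f,\mathbf g)=\bar\varepsilon+\mathbb E(p+q-pq)$. The right side of (8) therefore equals $\frac12\mathbb E(p-q)^2$. Since $p-q$ is an integer, this is at least $\frac12\mathbb E|p-q|\ge|\xi(\mathbf f)-\xi(\mathbf g)|$. $\square$

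Define the potential, the best-response value and the gap by
$$\phi_t=K(\mu_t,\mu_t),\qquad M_t=\inf_{\mathbf f}K(\mathbf f,\mu_t),\qquad G_t=\phi_t-M_t\ge0.$$
Also write $\xi_t=\xi(\mu_t)$. Averaging (6) with weights $\pi_i$ gives
$$K(\mathbf h^t,\mu_t)\le(1+3\alpha_t)M_t\le(1+3\alpha_t)\phi_t-G_t\le2\phi_t. \tag{9}$$
The next lemma is a quantitative form of the potential argument of Monderer and Shapley [9].

**Lemma 3.** *We have $\phi_t\lesssim\bar\varepsilon$ for all $t$, and $\sum_{t\ge1}w_tG_t\lesssim\bar\varepsilon$. For $s<t$, we have $\phi_t-\phi_s\le C\bar\varepsilon\,(\alpha_s+\frac1{s+1})$.*

**Proof.** Average (7) over independent $\mathbf g,\mathbf g'\sim\mu_t$. With (9), this gives $K(\mathbf h^t,\mathbf h^t)\le5\phi_t$. Hence
$$
\begin{aligned}
\phi_{t+1}&=(1-w_t)^2\phi_t+2w_t(1-w_t)K(\mathbf h^t,\mu_t)+w_t^2K(\mathbf h^t,\mathbf h^t)\\
&\le(1+6w_t\alpha_t+4w_t^2)\phi_t-2w_t(1-w_t)G_t .
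\end{aligned}
$$
Since $\phi_0=\bar\varepsilon$, inequality (2) shows that $\phi_t\lesssim\bar\varepsilon$. The other two claims follow by summing the recursion, using (2) and the bound $w_t\le1/2$ for $t\ge1$. $\square$

The potential controls how much the learners disagree with one another. The next lemma controls how far they can move together away from the target.

**Lemma 4.** *For $s<t$,*
$$|\xi_t-\xi_s|\lesssim\beta\bar\varepsilon+\frac{W_t}{W_s}G_t+G_s+\bar\varepsilon\Big(\alpha_s+\frac1{s+1}\Big).$$

**Proof.** The history $\mu_t$ is a mixture of $\mu_s$, with weight $\lambda=W_s/W_t$, and another distribution on profiles. Therefore $\phi_t\ge\lambda K(\mu_s,\mu_t)+(1-\lambda)M_t$. Equivalently,
$$K(\mu_s,\mu_t)\le M_t+(W_t/W_s)\,G_t. \tag{10}$$

Let $D_t=\int K(\mathbf g,\mathbf g)\,d\mu_t(\mathbf g)$. By (3) and (4),
$$(1-\alpha_t)M_t\le\bar\varepsilon+\sum_i\pi_i\hat F_i^t(h_i^t)\le(1+\alpha_t)D_t.$$
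So $D_t\ge(1-2\alpha_t)M_t$, and the same holds at time $s$.

Now average (8) over $\mu_s\times\mu_t$ and insert these bounds:
$$|\xi_t-\xi_s|\le\beta M_t+\tfrac\rho2(M_t-M_s)+(W_t/W_s)G_t+\alpha_sM_s+\alpha_tM_t .$$
Finally, $M_t-M_s\le\phi_t-\phi_s+G_s$, and Lemma 3 completes the proof. $\square$

**Theorem 1.** *Let $A=A_\rho$, or let $A$ be a reciprocal peer matrix and $\rho=0$. For every $u$ and every tie-breaking rule, with probability at least $1-\delta$,*
$$\mathrm{err}(h_i^t)\lesssim\varepsilon_\delta\,\psi\big((1-\rho)\ln(1+\bar t\,)\big)\qquad\text{for all }i\text{ and }t.$$
*In particular, pooling gives $\sup_{i,t}\mathrm{err}(h_i^t)\lesssim\varepsilon_\delta$.*

**Proof.** By (8), (9) and Lemma 3,
$$\pi_i\,\mathrm{err}(h_i^t)\le\xi(\mathbf h^t)\le\xi_t+C\bar\varepsilon .$$
So it suffices to bound $\xi_t$. The same inequality gives $\xi_{t+1}\le\xi_t+C\bar\varepsilon w_t$. Let $t_0=\lceil W_0/u\rceil$. Since $\xi_0=0$ and $\sum_{t<2t_0}w_t\le2$, we have $\xi_t\lesssim\bar\varepsilon$ for $t\le2t_0$.

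For $j\ge0$, let $s_j$ minimize $G_t$ over the rounds in $I_j=[2^jt_0,2^{j+1}t_0)$. Put $b_j=G_{s_j}+2^{-j/4}\bar\varepsilon$. Since $\sum_{t\in I_j}w_t\ge1/3$, Lemma 3 gives
$$\sum_{j\ge0}b_j\lesssim\bar\varepsilon. \tag{11}$$

For $j<j'$ we have $W_{s_j}\ge2^jW_0$ and $W_{s_{j'}}/W_{s_j}\le2^{j'-j+1}$. We can apply Lemma 4 once, or apply it to each consecutive pair. This gives two bounds:
$$|\xi_{s_{j'}}-\xi_{s_j}|\lesssim\beta\bar\varepsilon+b_j+2^{j'-j}b_{j'}, \tag{12}$$
$$|\xi_{s_{j'}}-\xi_{s_j}|\lesssim(j'-j)\beta\bar\varepsilon+b_j+\dots+b_{j'}. \tag{13}$$

We claim that $\xi_{s_J}\lesssim\bar\varepsilon\,\psi(\beta J)$ for every $J$. If $\beta J\le4$, this follows from (11) and (13).

Otherwise let $k=\lfloor\frac12\log_2(\beta J)\rfloor$. Cut $[0,J]$ into at most $J/k+1$ consecutive windows $[j,j']$ with integer endpoints and length at most $k$. Call a window *bad* if $2^kb_{j'}>\beta\bar\varepsilon$. By (11), there are $O(2^k/\beta)$ bad windows. Use (13) on the bad windows and (12) on the others. Each $b_j$ is counted at most twice, so
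$$\xi_{s_J}\lesssim\bar\varepsilon\,(1+\beta J/k+k2^k)\lesssim\bar\varepsilon\,\psi(\beta J).$$

Finally, let $t\in I_{J-1}$ with $J\ge2$. Since $W_t\xi_t$ is nondecreasing in $t$, we have $\xi_t\le4\xi_{s_J}$. Moreover $2^{J-1}\le t/t_0\le2\bar t$. This proves the theorem. $\square$

**Remark:** Inequality (10) says that when the gap is small, the learners are close even to a distant part of their history. This is what saves the factor $\log\log t$. Under pooling, (8) also subtracts the learners' current disagreement, and the remaining movement is summable. Integrating over $\delta$ shows that Theorem 1 and Proposition 1 also bound $\mathcal R_A(t)$, with $\varepsilon$ in place of $\varepsilon_\delta$.

## 3. Why Learning Only from Others Degrades the Classifiers

The mechanism can be seen with thresholds on a line. Place thresholds farther and farther from the target, with slowly shrinking gaps. Give the even ones to one learner and the odd ones to the other. Each learner's best approximation to its partner is then the next threshold outward. It moves there once the recent labels outweigh the old ones, and the learners leapfrog away from the target.

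We now make this precise for every peer matrix. In Sections 3 and 4 we assume $V\ge4$ and $l\ge2500V$.

### 3.1. Building Learning Problems from Templates

**Definition 1.** A *template* consists of a finite measure space $(\Omega,|\cdot|)$, sets $T\subseteq Z\subseteq\Omega$, and finite families $\mathcal G_1,\dots,\mathcal G_m$ of subsets of $\Omega$, such that:

- $|T|>0$ and $|Z\setminus T|\le|T|/(10m)$;
- each $\mathcal G_i$ has VC dimension at most $3$, and all its members contain $T$;
- each $\mathcal G_i$ has a designated *initial set* contained in $Z$.

The members of $\mathcal G_i$ will be the error regions of learner $i$. Set
$$B=\lfloor V/4\rfloor,\qquad r=l/B\ge10^4,\qquad p=\frac{\ln r}{4l},\qquad\varepsilon_0=Bp\asymp\varepsilon.$$
We say that the template *fits* if $\varepsilon_0|\Omega|\le|Z|/2$.

A template that fits defines a learning problem with $B$ disjoint blocks. Each block contains $\lfloor1/(2\varepsilon_0)\rfloor$ copies of $Z$ and one copy of $\Omega\setminus Z$. The probability of a set is $p/|Z|$ times its measure. The total is at most $1$, and the remaining mass goes to one extra point on which all hypotheses are correct. The target is constant.

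A hypothesis in $\mathcal H_i$ makes a separate choice in each block. Either it is correct on the whole block, or it picks a copy of $Z$ and a set $E\in\mathcal G_i$ and errs exactly on $E$, placed using that copy.

Suppose a set $S$ inside one block is shattered. Some hypothesis errs on all of $S$, so $S$ meets at most one copy of $Z$. Pick $x\in S$, in that copy if there is one. The hypotheses that err at $x$ shatter $S\setminus\{x\}$, and they act on it as members of $\mathcal G_i$. Hence $S$ has at most $4$ points, and $\mathcal H_i$ has VC dimension at most $4B\le V$.

The objective (1) is a sum over blocks, so each block can be studied separately. If $L$ misses some copy of $Z$ in a block, identify the first such copy with $Z$. The *restricted process* in that block is the process in which learner $i$ minimizes over $\mathcal G_i$ only. It starts from the initial sets, which are consistent with $L$, and breaks later ties in a fixed order.

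**Lemma 5.** *Let the template fit. Suppose that in each block the following event has probability at most $1/10$: the sample $L$ misses some copy of $Z$, and learner $1$ of the restricted process outputs a set of measure less than $y$ in round $t$. Then $\mathcal R_A(t)\ge0.7\,\varepsilon_0\,y/|Z|$.*

**Proof.** Fix a block. The expected number of copies missed by $L$ is at least
$$\frac{e^{-2pl}}{4\varepsilon_0}=\frac{\sqrt r}{\ln r}\ge10.$$
The events that different copies are missed are pairwise negatively correlated. By Chebyshev's inequality, some copy is missed with probability at least $0.9$.

For each $j$, go through the instances labeled by learner $j$ in order. Count $+1$ for an instance in $T$ and $-1$ for an instance in $Z\setminus T$. By the gambler's ruin formula, this walk ever becomes negative with probability at most $1/(10m)$. So, except with probability $1/10$, none of the $m$ walks ever does.

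On this event, we show by induction on the round that each restricted minimizer is a minimizer over the whole block. By the induction hypothesis, all pseudo-labels in $T$ are wrong, and all labels in the other copies of $Z$ are right. Also, $L$ has no point in $Z$. Since the walks are nonnegative, erring on a set $E'$ with $T\subseteq E'\subseteq Z$ costs no more in (1) than being correct on all of $Z$. This has two consequences:

- the initial set is at least as good as being correct on the whole block;
- any $E\in\mathcal G_i$ is at least as good in the chosen copy as in another copy.

This completes the induction. So, with ties broken in its favor, the restricted process is the actual process.

Each block therefore contributes at least $py/|Z|$ to $\mathrm{err}(h_1^t)$ with probability at least $0.7$. Summing over the blocks proves the lemma. $\square$

**Remark:** Taking $\Omega=Z=T$ and $\mathcal G_i=\{T\}$ shows that
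$$\mathcal R_A(t)\gtrsim\varepsilon\qquad\text{for all }A\text{ and }t. \tag{14}$$
Some tie-breaking against $c$ is unavoidable in any lower bound, because $c$ is always a minimizer in round $0$.

### 3.2. Lower Bounds on Error Rates

Let $A$ be a peer matrix. We construct sets $E_0,\dots,E_{N+m-1}$, where $N\ge1$. The set $E_k$ is *owned* by the learner $i\equiv k\pmod m$, and $\mathcal G_i$ consists of the sets owned by $i$. The construction has three parameters:

- a number $\gamma\in[1,2]$;
- an antisymmetric $m\times m$ matrix $\omega$ with entries in $[-1,1]$, whose indices are read modulo $m$;
- numbers $P_k$ with $m^2\gamma^k\le P_k\le2m^2\gamma^k$.

The space $\Omega$ is the disjoint union of $T$, a path made of segments of lengths $1,\gamma,\dots,\gamma^{N+m-2}$, and some atoms. The set $E_k$ contains $T$ and the first $k$ segments. For each pair $k<z<k+m$ there is an atom belonging to $E_k$ and $E_z$ only, with measure
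$$o_{kz}=\tfrac12\gamma^k\big(z-k-\tfrac12\omega_{kz}\big).$$
These shared atoms contribute less than $m^2\gamma^k$ to $E_k$. One further atom, private to $E_k$, brings its total atom measure to $P_k$.

The initial sets are $E_0,\dots,E_{m-1}$, and $Z$ is their union. We take $|T|=10m|Z\setminus T|$, so that $|Z|\asymp1$. Within each $\mathcal G_i$ the path parts are nested and the atom parts are disjoint. A shattered set thus has at most one point of each kind, and we have a template.

Put $o_{kz}=0$ for $z\ge k+m$. For $k<z$, the distance $\Delta(k,z)=|E_k\triangle E_z|$ equals
$$\gamma^k+\dots+\gamma^{z-1}+P_k+P_z-2o_{kz}.$$
We claim that for $k<N$ and every $z>k$ with $z\not\equiv k \pmod m$,
$$\Delta(k,z)-\Delta(k+m,z)\ge\gamma^k\big(\omega_{kz}-C(\gamma-1)\big)+P_k-P_{k+m}. \tag{15}$$
To see this, subtract $P_k-P_{k+m}$ from the left side and divide by $\gamma^k$. If $z>k+m$, the result is at least $m$. If $z<k+m$, the result is one of finitely many polynomials in $\gamma$, and its value at $\gamma=1$ is $\frac12\omega_{kz}-\frac12\omega_{zk}=\omega_{kz}$. This proves (15).

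**Definition 2.** The template has *margin* $\kappa\in(0,1]$ if the following holds for every $k<N$, with owner $i$. Whenever each learner $j\ne i$ uses an index $z_j>k$,
$$\sum_{j\ne i}A_{ij}\big(\Delta(k,z_j)-\Delta(k+m,z_j)\big)\ge\kappa\,\Delta(k,k+m).$$

**Lemma 6.** *If the template fits and has margin $\kappa$, and if $\bar t\ge(C/\kappa)^{N+2}$, then $\mathcal R_A(t)\gtrsim\varepsilon\min_{k\ge N}|E_k|$.*

**Proof.** Fix a block. For $k<N$, let $q_k=p\,\Delta(k,k+m)/|Z|$, and note that $q_k\gtrsim1/l$. By Markov's inequality, except with probability $1/20$, the sample $L$ has at most $20Nlq_k$ points in $(E_k\triangle E_{k+m})\setminus Z$ for every $k<N$. Condition on such an $L$ that misses a copy of $Z$.

Let $i$ own $k$, and consider its objective at $E_k$ minus its objective at $E_{k+m}$. An instance labeled by learner $j$ using $E_z$ adds a term $Y\in[-1,1]$ to this difference. Given the past,
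$$\mathbb EY=A_{ij}\frac p{|Z|}\big(\Delta(k,z)-\Delta(k+m,z)\big),\qquad\mathbb E|Y|=A_{ij}q_k.$$
Apply (F1) with $\lambda=\kappa/4$. Except with probability $1/20$, for all $k<N$ and all $s$, the terms of the first $s$ rounds fall short of their conditional means by a total of at most
$$\kappa suq_k/4+4\ln(20N)/\kappa.$$

Let $\tau_{-1}=0$, $\tau_0=\lceil CN\kappa^{-2}\max\{1,l/u\}\rceil$ and $\tau_k=\lceil4/\kappa\rceil^k\tau_0$. We show by induction on $k<N$ that $E_k$ is not output in any round $s\ge\tau_k$.

From round $\tau_{k-1}$ on, all learners other than $i$ use indices greater than $k$. Each such round has conditional mean at least $\kappa uq_k$. Each earlier round has conditional mean at least $-uq_k$. For $s\ge\tau_k$, the conditional means therefore sum to at least
$$uq_k(\kappa s-2\tau_{k-1})\ge\kappa suq_k/2.$$
So the difference of the two objectives is at least
$$\kappa suq_k/4-4\ln(20N)/\kappa-20Nlq_k.$$
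This is positive for large $C$, because $su\ge CNl/\kappa^2$ and $lq_k\gtrsim1$. The induction is complete.

After enlarging $C$, the assumption on $\bar t$ implies $t\ge\tau_{N-1}$. Then all indices used in round $t$ are at least $N$, and Lemma 5 applies. $\square$

**Theorem 2.** *For every reciprocal peer matrix $A$, and in particular for $A_0$, and for all $u\ge1$ and $t\ge0$,*
$$\mathcal R_A(t)\asymp\min\{1,\ \varepsilon\,\psi(\ln(1+\bar t\,))\}.$$

**Proof.** The upper bound follows from Theorem 1. For the lower bound, take $\gamma=1$, $\omega=0$ and $P_k=m^2+(N+m-k)/N$. The right side of (15) is $m/N$, and $\Delta(k,k+m)\lesssim1$. So the template has a margin $\kappa\asymp1/N$. Also $|E_k|\ge k$ and $|\Omega|\lesssim N$.

By Lemma 6, $\mathcal R_A(t)\gtrsim\varepsilon N$ whenever $(CN)^{N+2}\le\bar t$ and $CN\varepsilon\le1$. Take the largest such $N$. If there is none, the claimed bound is $O(\varepsilon)$ and follows from (14). $\square$

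**Remark:** The process of [4] can thus turn arbitrarily accurate initial classifiers into classifiers with constant error. This happens although both spaces contain the target and no example is ever discarded. In the worst case it takes $\bar t=(1/\varepsilon)^{\Theta(1/\varepsilon)}$.

### 3.3. Sufficient and Necessary Condition for Slow Degradation

**Theorem 3.** *If a peer matrix $A$ is not reciprocal, there is $\nu=\nu(A)>0$ such that, for all $u\ge1$ and $t\ge0$,*
$$\min\{1,\ \varepsilon(1+\bar t\,)^{\nu}\}\lesssim\mathcal R_A(t)\lesssim\varepsilon(1+\bar t\,).$$

**Proof.** The upper bound follows from Proposition 1.

Consider the linear map $\omega\mapsto(\sum_jA_{ij}\omega_{ij})_{i\le m}$ on antisymmetric matrices. By Gordan's theorem, either its image contains a strictly positive vector, or its image is orthogonal to some probability vector $\pi$. The second alternative says that $\pi_iA_{ij}=\pi_jA_{ji}$ for all $i,j$, which is excluded. So there is an antisymmetric $\omega$, with entries in $[-1,1]$, such that $\sum_jA_{ij}\omega_{ij}>0$ for every $i$.

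Take $P_k=m^2\gamma^k$. The right side of (15) is then at least $\gamma^k(\omega_{kz}-C(\gamma-1))$, while $\Delta(k,k+m)\lesssim\gamma^k$. Fix $\gamma>1$ close enough to $1$. The template then has a positive margin that does not depend on $N$. Also $|E_k|\ge\gamma^k$ and $|\Omega|\lesssim\gamma^N$.

By Lemma 6, $\mathcal R_A(t)\gtrsim\varepsilon\gamma^N$ whenever $C^{N+2}\le\bar t$ and $C\varepsilon\gamma^N\le1$. Take the largest such $N$, or use (14) if there is none. This gives the claim with $\nu=\ln\gamma/\ln C$. $\square$

**Remark:** Place three learners on a circle. If each gives weight $1/2$ to both neighbors, the worst-case factor is $\log t/\log\log t$. If each gives $0.51$ to its left neighbor and $0.49$ to its right neighbor, the factor is polynomial in $t$. The communication graph is the same in both cases.

## 4. Analysis on Co-Training with Discounted Self-Labels

Giving some weight to a learner's own past labels penalizes every change of hypothesis. One might expect any $\rho>0$ to stop the drift. We show that two learners moving at the same time can overcome this penalty for every $\rho<1$.

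**Theorem 4.** *There is an absolute constant $C$ such that, for all $\rho\in[0,1]$, $t\ge1$ and $u\ge(2lt)^C$,*
$$\mathcal R_{A_\rho}(t)\asymp\min\{1,\ \varepsilon\,\psi((1-\rho)\ln(1+t))\}.$$

**Proof.** The upper bound follows from Theorem 1. Let $\beta=1-\rho$, and take the largest $y\in\mathbb Z+\sqrt2$ such that
$$2<y\le1/\varepsilon_0,\qquad y\ln(3y)\le\beta\ln t.$$
If there is none, (14) suffices. Otherwise it is enough to prove $\mathcal R_{A_\rho}(t)\gtrsim\varepsilon y$.

*The template.* Put
$$\zeta=\beta/y,\qquad N=\lfloor1/\zeta\rfloor,\qquad\sigma=\frac{\beta-\rho\zeta}{1+\rho}\in[\beta/4,\beta].$$
Let $Z$ consist of a set $T$ of measure $60$, two atoms $x_0,x_1$ of measure $1/2$ each, and two intervals $J_1,J_2$ of length $1$. Let $\Omega\setminus Z$ be an interval $J_0$ of length $N\sigma\in[y/8,y]$.

For $v\in\{1,2\}$ and $0\le n\le N$, let $E_{v,n}$ be the union of

- the set $T$ and the atom $x_{(n+v)\bmod2}$;
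- the initial part of $J_v$ of length $1-n\zeta$;
- the initial part of $J_0$ of length $n\sigma$.

Let $\mathcal G_v=\{E_{v,n}\}_n$, with initial set $E_{v,0}$. A shattered set has at most one atom, one point of $J_v$ and one point of $J_0$. So this is a template, and it fits because $y\le1/\varepsilon_0$.

Suppose both learners use index $k$ in some round. The cost of index $n$ against the labels of that round is the same for both learners:
$$
\begin{aligned}
\Gamma(n,k)&=|E_{v,n}\triangle E_{3-v,k}|+\rho\,|E_{v,n}\triangle E_{v,k}|\\
&=1-\beta\,\mathbb I\{n-k\text{ odd}\}+2-(n+k)\zeta+\big((1+\rho)\sigma+\rho\zeta\big)|n-k|\\
&=3-(n+k)\zeta+2\beta\lfloor|n-k|/2\rfloor .
\end{aligned}
$$

*The noiseless trajectory.* Let $n_0=0$, and for $s\ge1$ let $n_s$ minimize $\sum_{s'<s}\Gamma(n,n_{s'})$ over $n$. The sums for two indices $n\ne n'$ differ by $\zeta\,|s(n'-n)+2yq|$, for some integer $q$ with $|q|\le sN$. If $q=0$, this is at least $\zeta$. If $q\ne0$, then $|j^2-8q^2|\ge1$ for every integer $j$, so $2\sqrt2\,q$ is at distance at least $1/(7|q|)$ from the integers. Hence the minimizer is unique, with a gap of at least $\zeta/(7sN)$.

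The difference $\Gamma(n,k)-\Gamma(n+1,k)$ is at least $\zeta$ when $k\ge n$, and it is always at least $\zeta-2\beta$. Let $Q=\lceil2y\rceil$, so that $2y<Q\le3y$. We claim that an index $n<N$ is not chosen in any round $s\ge Q^n$. By induction, smaller indices were used in at most $Q^{n-1}$ rounds. So index $n+1$ beats index $n$ by at least
$$s\zeta-2\beta Q^{n-1}=\zeta\,(s-2yQ^{n-1})>0.$$
Since $N\ln Q\le(y/\beta)\ln(3y)\le\ln t$, we conclude that $n_t=N$.

*Sampling noise.* We have $N\le t$ and $\zeta\ge1/(2t)$. Measured in probability, all the gaps up to round $t$ are therefore at least some $\eta\asymp1/(lt^3)$.

Fix a block, and condition on a sample $L$ that misses a copy of $Z$. Label the $2t$ batches according to the noiseless trajectory. Consider the empirical disagreement, within the block, of each of the $2(N+1)$ sets with each batch. For $u\ge(2lt)^C$, Hoeffding's inequality shows that, with probability at least $0.9$, all these frequencies are within $\eta/(10t)$ of their means. Also $l/u\le\eta/10$.

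On this event, each objective divided by $u$ is within $3\eta/10$ of its noiseless value. By induction on the round, the restricted process follows the noiseless trajectory up to round $t$. Since $|E_{1,N}|\ge y/8$ and $|Z|=63$, Lemma 5 gives $\mathcal R_{A_\rho}(t)\gtrsim\varepsilon y$. $\square$

**Remark:** Among all $\rho\in[0,1]$, only the choice $\rho=1$ of Blum and Mitchell keeps the supervised rate uniformly over the number of rounds and the batch size.

## 5. Relationship to Previous Results

### 5.1. Co-Training

The analyses in [1, 2, 3], and recent ones such as [10], rely on assumptions about the relation between the views. Wang and Zhou [4, Theorem 1] remove the need for views. They instead assume that the disagreements along the realized trajectory are large compared with the error rates. Theorem 1 above needs neither kind of assumption, and it covers the runs in which those conditions fail. It guarantees limited harm rather than improvement.

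### 5.2. Model Collapse

For a single regular parametric model, accumulating data keeps the risk within a constant factor of its initial value [11, 12]. Amin et al. [13] study a single empirical risk minimizer that receives both true labels and its own labels. They show that its error rate can stall at order $1/n$, where $n$ is the batch size. Our use of a biased random walk in Lemma 5 is similar to theirs, but in our lower bounds the error grows by an unbounded factor.

Wu, Zhou and Su [14] study interacting linear models and regular M-estimators, and characterize collapse by reachability in the interaction graph. For classification with accumulated data, Theorems 2 and 3 show that the graph alone does not determine the rate.

### 5.3. Fictitious Play

Without sampling noise, the process with a peer matrix is fictitious play in a coordination game. Detailed balance makes this a weighted potential game. Monderer and Shapley [9] proved that beliefs approach equilibrium in finite games with identical interests. Panageas et al. [15] showed that this can take factorial time. The growing waiting times in Theorem 2 are the same phenomenon as theirs.

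Those results concern the time needed to reach equilibrium. Our question is how far from the target the play can travel in a given time, uniformly over the size of the hypothesis spaces. Lemmas 2 and 4 supply the additional estimates that this requires.

Three other ingredients are known techniques. Covering a class when the instances are random and the labels are adaptive is in the spirit of [16]. Inequality (4) uses the fact that following the leader has nonnegative regret. The missed copies in Lemma 5 are the usual coupon-collector argument for consistent learners, as in [17].

## 6. Discussion and Conclusion

Pooling the pseudo-labels preserves the supervised rate in every round. Withholding a classifier's own labels loses a factor of order $\log t/\log\log t$ in the worst case. Teaching without detailed balance loses a polynomial factor. Since $\log t/\log\log t$ grows very slowly, the second result is also a strong safety guarantee for the process of Wang and Zhou.

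These are worst-case results for exact empirical risk minimization, with random selection and a target contained in every class. They do not exclude a benefit from withholding on particular distributions, and they do not cover selection by confidence. Two quantitative questions remain open. We have not determined the best exponent $\nu(A)$ in Theorem 3. For $0<\rho<1$, the upper bound holds for all batch sizes, but our lower bound needs batches large enough to keep the two learners synchronized, so small batches may behave better.
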